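\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{Obs}{Remark}[section]
\newcommand{\cH}{\mathcal H}

\begin{document}
\begin{frontmatter}

\title{Reachable States of the Korteweg--de Vries--Burgers Equation on a Bounded Domain with Mixed Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which states, besides those lying on free trajectories, an internal $L^2$ control can reach for the Korteweg--de Vries--Burgers equation with homogeneous Dirichlet and periodic Neumann conditions. For the linear equation with a bounded measurable viscosity $\nu(t)\geq0$, every control region of positive measure reaches the same states as the whole interval. The reachable space at time $T$ is the Dirichlet Sobolev space of order $s\in(0,1]$ if and only if $\int_{T-t}^T\nu$ is comparable to $t^{1/s}$. For the nonlinear equation with uniformly positive viscosity and an open control region, two states that are $L^2$-close to the endpoints of a trajectory can be joined if and only if the target belongs to $H^1_0$. For $\nu=(T-t)^\gamma$, $0\leq\gamma<1$, and any control region of positive measure, we prove local exact controllability from $H^1_0$ to the optimal space $H_0^{1/(1+\gamma)}$.
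\end{abstract}

\begin{keyword}
Korteweg--de Vries--Burgers equation, exact controllability, reachable space, degenerate viscosity.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Korteweg--de Vries (KdV) equation describes long waves in shallow water under the joint action of convection and dispersion. Its local exact controllability on the circle was proved by Russell and Zhang \cite{RZ96}. Laurent, Rosier and Zhang \cite{LRZ} treated large data in large time, and Niu, Wang and Xiang \cite{NWX} treated measurable control sets. On an interval, the answer depends on where the control acts. Exact controllability from the right endpoint holds for noncritical lengths \cite{R97}, while a control at the left endpoint only produces very regular states \cite{R04,MRRR}. For an internal control and the conditions $y(0)=y(L)=y_x(L)=0$, Capistrano--Filho, Pazoto and Rosier \cite{CPR} showed that a small final state can be prescribed on the left of the control region, and pointed out that this is impossible on its right.

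Diffusive equations behave differently. The states reached by the heat equation are analytic away from the control (see \cite{HO} for the exact description in the case of boundary controls). Accordingly, the usual goal for the viscous Burgers equation is to reach zero or another free trajectory \cite{FG}.

The Korteweg--de Vries--Burgers (KdVB) equation combines the two mechanisms. Given $T,L>0$, $Q=(0,L)\times(0,T)$ and $\omega\subset(0,L)$, we consider
\begin{equation}\label{NL}
\left\{\begin{array}{ll}
y_t+y_{xxx}-\nu(t)y_{xx}+yy_x=v1_\omega&\mbox{in }Q,\\
y(0,t)=y(L,t)=0,\quad y_x(0,t)=y_x(L,t)&\mbox{on }(0,T),\\
y(\cdot,0)=y_0&\mbox{in }(0,L),
\end{array}\right.
\end{equation}
where $\nu\in L^\infty(0,T)$ and the control $v$ always belongs to $L^2(\omega\times(0,T))$. Cerpa, Montoya and Zhang \cite{CMZ} proved that \eqref{NL} is locally controllable to the trajectories when $\nu\geq\nu_0>0$ and $\omega$ is open. For other boundary conditions, null and time optimal controls were studied in \cite{Chen}. Unbounded domains were considered in \cite{Gal}.

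Since \eqref{NL} is smoothing and irreversible, one could expect it to behave like the heat equation. Our question is: \emph{which states can actually be reached, and how do they depend on $\omega$ and on $\nu$?} To our knowledge it has not been studied. For the linear equation
\begin{equation}\label{LIN}
y_t+y_{xxx}-\nu(t)y_{xx}=v1_\omega
\end{equation}
with the initial and boundary conditions of \eqref{NL}, we will see that $\omega$ plays no role. The heuristic reason is that a wave packet of frequency $k$ travels at speed $3k^2$ and is damped at rate $\nu k^2$. The mixed conditions return it from $x=0$ to $x=L$, and a complete turn multiplies it by $e^{-\nu L/3}$, whatever the value of $k$. If $y_x(L)=0$ is imposed instead, the result is false (Remark \ref{rem}).

Let $\hat u_n$, $n\geq1$, be the coefficients of $u$ in the basis $\sin(n\pi x/L)$. For $0\leq s\leq1$ let
$$H^s_D=[L^2(0,L),H^1_0(0,L)]_s=\Big\{u:\sum n^{2s}|\hat u_n|^2<\infty\Big\}.$$
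This is $H^s(0,L)$ if $s<1/2$ and $H^s_0(0,L)$ if $s>1/2$. For $\nu\geq0$ we set
$$\sigma(t)=\int_{T-t}^T\nu(t')\,dt',\qquad \tau(\xi)=\max\{t\in[0,T]:\xi\sigma(t)\leq1\}\quad(\xi>0).$$
Solutions of \eqref{NL} are taken in $Y=C([0,T];L^2(0,L))\cap L^2(0,T;H^1_0(0,L))$. We write $f\asymp g$ when $cg\leq f\leq Cg$ with constants $c,C>0$. We proceed in two stages.

\begin{enumerate}
\item[i)] We first describe the reachable set of the linear equation.

\begin{teo}\label{T1}
Let $\nu\in L^\infty(0,T)$ be nonnegative, let $\omega$ have positive measure and let $y_0\in L^2(0,L)$. Let $R$ be the set of final states $y(T)$ of \eqref{LIN}.
\begin{enumerate}
\item[(a)] $R$ depends neither on $\omega$ nor on $y_0$, and it contains $H^1_0(0,L)$.
\item[(b)] Assume that, for some $C_0\geq1$,
\begin{equation}\label{M}
\sigma(t)/t\leq C_0\,\sigma(t')/t'\qquad\mbox{for }0<t\leq t'\leq T,
\end{equation}
as is the case for every nonincreasing $\nu$. Then $R=\{u\in L^2(0,L):\sum_{n}|\hat u_n|^2/\tau(n^2)<\infty\}$.
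\item[(c)] Let $0<s\leq1$. Then $R=H^s_D$ if and only if $\sigma(t)\asymp t^{1/s}$ on $[0,T]$.
\end{enumerate}
\end{teo}

Thus $R=H^1_0$ if $\nu\geq\nu_0>0$, and $R=H_D^{1/(1+\gamma)}$ if $\nu=(T-t)^\gamma$ with $\gamma\geq0$. If $\nu=e^{-1/(T-t)}$, the condition is $\sum\log(1+n)|\hat u_n|^2<\infty$.

\item[ii)] We then show that, for $s>1/2$, the same Sobolev spaces govern the nonlinear equation locally.

\begin{teo}\label{T2}
Let $1/2<s\leq1$, let $\omega$ have positive measure, and let $\nu\in L^\infty(0,T)$ satisfy, for some $c,C>0$,
\begin{equation}\label{Hs}
\int_{t'}^{t}\nu\geq c(t-t')^{1/s}\quad\mbox{and}\quad\sigma(t)\leq Ct^{1/s}\qquad\mbox{for }0\leq t'<t\leq T.
\end{equation}
Consider all the solutions $y\in Y\cap L^\infty(Q)$ of \eqref{NL}, with any $y_0\in H^1_0(0,L)$ and any control. The pairs $(y(0),y(T))$ form an open subset of $H^1_0(0,L)\times H^s_0(0,L)$, which contains $(0,0)$.
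\end{teo}

This applies to $\nu=(T-t)^\gamma$, $0\leq\gamma<1$, with $s=1/(1+\gamma)$. In the setting of \cite{CMZ}, smallness is only needed in $L^2$.

\begin{teo}\label{T3}
Let $\nu\in L^\infty(0,T)$, $\nu\geq\nu_0>0$, and let $\omega$ be open and nonempty. Let $\overline y\in Y$ solve \eqref{NL} with some control $\overline v$, for instance $\overline v=0$. There is $\delta>0$ such that, whenever
$$\|y_0-\overline y(0)\|_{L^2(0,L)}+\|y_T-\overline y(T)\|_{L^2(0,L)}\leq\delta,$$
a control driving \eqref{NL} from $y_0$ to $y_T$ in time $T$ exists if and only if $y_T\in H^1_0(0,L)$.
\end{teo}

The main theorem of \cite{CMZ} is the case $\overline v=0$, $y_T=\overline y(T)$.
\end{enumerate}

The proofs rest on the fact that a multiplication by $e^{\theta(x)}$, combined with a feedback supported in $\omega$, adds an arbitrary constant to the viscosity up to lower order terms. The controlled equation can thus be made parabolic in either direction of time. Such gauges are known from the Cauchy problem for KdV equations with anti-diffusion \cite{AW,Akh}, and were used for control in \cite{BFH}. Smoothing feedbacks appear in \cite{LR}, and the combination of a forward and a backward feedback goes back to Russell \cite{Rus}. Smoothing and exact controllability were already seen to coexist in \cite{RZ93}, where both dissipation and control act at the boundary.

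A second difficulty is that $\partial_x^2$ and $\partial_x^3$ do not commute under the mixed conditions, while $\nu$ is merely measurable and may vanish. We obtain the regularity we need from Hua's inequality for sums of cubes.

Section \ref{S2} contains this regularity theory. In Section \ref{S3} we derive unique continuation from a Carleman inequality of \cite{CPR}. Theorem \ref{T1} is proved in Section \ref{S4}, and Theorems \ref{T2} and \ref{T3} in Section \ref{S5}.

\section{Well--posedness}\label{S2}

We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and inner product of $L^2(0,L)$. We abbreviate $C([0,T];E)$ and $L^p(0,T;E)$ to $C_tE$ and $L^p_tE$, and write $L^2_\nu E$ when $dt$ is replaced by $\nu(t)dt$. Functions are real, but linear problems are complexified when we use eigenfunctions.

\subsection{Linear case}

The operator $A=-\partial_x^3$ with domain $\mathcal D(A)=\{u\in H^3\cap H^1_0:u'(0)=u'(L)\}$ is skew-adjoint and injective, with compact resolvent. So there is an orthonormal basis $(\phi_n)_{n\in\mathbb Z\setminus\{0\}}$ with
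$$A\phi_n=ik_n^3\phi_n,\qquad 0<k_1\leq k_2\leq\cdots,\qquad k_{-n}=-k_n,\qquad\phi_{-n}=\overline{\phi_n}.$$
Let $\cH^r$ be the space of series $u=\sum c_n\phi_n$ with $\|u\|_r^2=\sum|n|^{2r}|c_n|^2<\infty$. The operator $B=-\partial_x^2:H^1_0\to H^{-1}$ has the matrix $B_{nm}=\langle\phi_m',\phi_n'\rangle$, whose off-diagonal part we call $B^\circ$. The spectrum of $A$ was studied in \cite{CC}. We need the following precise form.

\begin{lema}\label{spec}
\begin{enumerate}
\item[(i)] The eigenvalues are simple, $\|\phi_n''\|_{L^\infty}\leq Cn^2$, and there are $n_0\in\mathbb Z$ and $c>0$ such that
$k_n=\frac{\pi}{3L}\big(6(n+n_0)-1\big)+O(e^{-cn})$ for $n\geq1$.
\item[(ii)] $\cH^1=H^1_0$ and $\cH^2=\{u\in H^2\cap H^1_0:u'(0)=u'(L)\}$, with equivalent norms. In particular $\cH^s=H^s_D$ for $0\leq s\leq1$.
\item[(iii)] $B_{nn}\asymp n^2$ and $|B^\circ_{nm}|\leq Cn^2m^2/(|n|^3+|m|^3)$. For $|r|<3/2$, both $B$ and $B^\circ$ are bounded from $\cH^{r+1}$ to $\cH^{r-1}$.
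\end{enumerate}
\end{lema}

\begin{proof}
(i) Let $j=e^{2\pi i/3}$, $k>0$ and $\varepsilon=e^{-\sqrt3kL/2}$. The solutions of $-\phi'''=ik^3\phi$ are
$$\phi=\alpha_0e^{ikx}+\alpha_1e^{ikjx}+\alpha_2e^{ikj^2(x-L)}.$$
The Dirichlet conditions form a system for $(\alpha_1,\alpha_2)$ with determinant $1-\varepsilon^2\neq0$. So the eigenvalues are simple and, for large $k$, $\alpha_1=-\alpha_0(1+O(\varepsilon))$ and $\alpha_2=-\alpha_0(e^{ikL}+O(\varepsilon))$. The condition $\phi'(0)=\phi'(L)$ becomes $1-j=e^{ikL}(1-j^2)+O(\varepsilon)$, that is,
$$e^{ikL}=e^{-i\pi/3}+O(\varepsilon).$$
The remainder is holomorphic and $O(|\varepsilon|)$ for $|\mathrm{Im}\,k|\leq1$ and $\mathrm{Re}\,k$ large. Rouch\'e's theorem gives exactly one root exponentially close to each large $(2\pi m-\pi/3)/L$, and this root is real because $A$ is skew-adjoint. This proves the asymptotics. The last two exponentials have $L^2$ norm $O(k^{-1/2})$, so $\alpha_0$ is bounded for normalized eigenfunctions and $\|\phi_n''\|_{L^\infty}\leq Cn^2$. We also record that, for $n$ large,
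\begin{equation}\label{trace}
\frac{\phi_n''(L)}{\phi_n''(0)}=e^{-i\pi/3}\frac{1-j}{1-j^2}+O(e^{-cn})=e^{-2\pi i/3}+O(e^{-cn}).
\end{equation}

(ii) Since $\cH^3=\mathcal D(A)$, interpolation gives $\cH^r\subset H^r$ for $r=1,2$, and the boundary conditions follow by density. Hence $(\phi_n'/n)$ and $(\phi_n''/n^2)$ are Bessel sequences in $L^2$. Conversely, $|k_n^3\langle u,\phi_n\rangle|=|\langle u',\phi_n''\rangle|$ for $u\in H^1_0$, and this equals $|\langle u'',\phi_n'\rangle|$ if moreover $u\in H^2$ and $u'(0)=u'(L)$. The reverse inclusions follow.

(iii) The diagonal bound follows from (ii). Since $\phi_n'''$ vanishes at $0$ and $L$, integrating $\phi_n''''\overline{\phi_m'}+\phi_n'\overline{\phi_m''''}$ gives
$$i(k_n^3-k_m^3)\langle\phi_n',\phi_m'\rangle=\big[\phi_n''\overline{\phi_m''}\big]_0^L.$$
This proves the bound when $nm<0$. If $0<m<n$, the right-hand side is $O(n^2m^2e^{-cm})$ by \eqref{trace}, while $k_n^3-k_m^3\geq cn^2(n-m)\geq cn^3/(m+1)$. The other cases follow by symmetry and conjugation. Finally, for $|r|<3/2$ the matrix $|n|^{1+r}|m|^{1-r}/(|n|^3+|m|^3)$ is bounded on $\ell^2$, by Schur's test with the weight $|n|^{-1/2}$.
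\end{proof}

These bounds do not make $B^\circ$ smaller than the diagonal part. The gain comes from integration in time. For $M=1,2,4,\dots$, let $J_M=\{m:M\leq|m|<2M\}$ and let $\Pi_M$ be the corresponding spectral projection. As in \cite{Bou}, we estimate exponential sums by counting.

\begin{lema}\label{hua}
Let $0\leq\nu\in L^\infty(0,T)$ and let $I\subset[0,T]$ be an interval with $\int_I\nu\leq M^{-2}$. Then
$$\int_I\nu(t)\Big|\sum_{m\in J_M}a_me^{\pm ik_m^3t}\Big|^2dt\leq CM^{-13/12}\sum_{m\in J_M}|a_m|^2,$$
where $C$ depends only on $L$, $T$ and $\|\nu\|_{L^\infty}$.
\end{lema}

\begin{proof}
Hua's lemma \cite[Lemma 2.5]{Vau} states that $x_1^3+\dots+x_4^3=x_5^3+\dots+x_8^3$ has $O_\epsilon(N^{5+\epsilon})$ solutions in $\{1,\dots,N\}^8$, for every $\epsilon>0$. By Lemma \ref{spec}(i), for $|t|\leq T$,
$$S_M(t):=\sum_{m\in J_M}e^{ik_m^3t}=2\,\mathrm{Re}\sum_{M\leq m<2M}e^{i(\pi/3L)^3(6(m+n_0)-1)^3t}+O(1).$$
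Integrating the eighth power of the modulus of the last sum over its period, we get $\|S_M\|_{L^8(-T,T)}\leq CM^{2/3}$, because $5/8<2/3$. By Young's inequality, convolution with $S_M$ maps $L^{16/15}(0,T)$ to $L^{16}(0,T)$ with norm at most $CM^{2/3}$. The $TT^*$ argument gives
$$\Big\|\sum_{m\in J_M}a_me^{\pm ik_m^3t}\Big\|^2_{L^{16}(0,T)}\leq CM^{2/3}\sum|a_m|^2.$$
We conclude by H\"older's inequality, since $\|\nu\|_{L^{8/7}(I)}\leq\|\nu\|_{L^\infty}^{1/8}M^{-7/4}$.
\end{proof}

We now solve
\begin{equation}\label{abs}
y'=\pm Ay-\nu(t)By+f,\qquad y(0)=y_0,
\end{equation}
understood as a differential equation for each coefficient $c_n(t)$ of $y$. The plus sign corresponds to \eqref{LIN}, and the minus sign appears when time is reversed.

\begin{proposition}\label{reg}
Let $0\leq\nu\in L^\infty(0,T)$ and $|r|<3/2$. Let $y_0\in\cH^r$ and $f=f_1+\nu g$, with $f_1\in L^1_t\cH^r$ and $g\in L^2_\nu\cH^{r-1}$. Then \eqref{abs} has a unique solution in $C_t\cH^r\cap L^2_\nu\cH^{r+1}$, and
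\begin{equation}\label{est}
\|y\|_{C_t\cH^r}+\|y\|_{L^2_\nu\cH^{r+1}}\leq C\big(\|y_0\|_r+\|f_1\|_{L^1_t\cH^r}+\|g\|_{L^2_\nu\cH^{r-1}}\big).
\end{equation}
The same constant works on every subinterval. The evolution operator $U(t,t')$ is a contraction in $L^2$, and
\begin{equation}\label{smooth}
\|U(t,t')\|_{\cH^r\to\cH^{r'}}\leq C\Big(\int_{t'}^t\nu\Big)^{-(r'-r)/2}\qquad\mbox{for }-3/2<r\leq r'<3/2.
\end{equation}
\end{proposition}

\begin{proof}
By Duhamel's formula we may assume $f_1=0$. Let $y$ be a solution in the stated class and set $F=g-By$, so that $y'=\pm Ay+\nu F$. Fix $t_*\leq T$. In Steps 1 and 2 all time norms are taken on $(0,t_*)$, and
$$N=\|y_0\|_r+\|g\|_{L^2_\nu\cH^{r-1}}+\|y\|_{L^2_\nu\cH^{r+1}}.$$
By Lemma \ref{spec}(iii), $\|F\|_{L^2_\nu\cH^{r-1}}\leq CN$.

\smallskip\noindent\textit{Step 1. The off-diagonal term.} Given $M$, divide $[0,t_*]$ into consecutive closed intervals $I_0,I_1,\dots$ with $\int_{I_0}\nu\leq M^{-2}$ and $\int_{I_l}\nu=M^{-2}$ for $l\geq1$. Put $t_0=0$. For $l\geq1$ choose $t_l\in I_l$ with $\|\Pi_My(t_l)\|^2\leq M^2\int_{I_l}\nu\|\Pi_My\|^2$. If $|b_m|\leq1$, Duhamel's formula from $t_l$, Minkowski's inequality and Lemma \ref{hua} give
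$$\Big(\int_{I_l}\nu\Big|\sum_{m\in J_M}b_mc_m\Big|^2\Big)^{1/2}\leq CM^{-13/24}\Big(\|\Pi_My(t_l)\|+\int_{I_l}\nu\|\Pi_MF\|\Big).$$
We square, apply the Cauchy--Schwarz inequality to the last integral and sum over $l$:
\begin{align*}
\int_0^{t_*}\nu\Big|\sum_{m\in J_M}b_mc_m\Big|^2&\leq CM^{-13/12}\Big(\|\Pi_My_0\|^2+M^2\|\Pi_My\|^2_{L^2_\nu L^2}+M^{-2}\|\Pi_MF\|^2_{L^2_\nu L^2}\Big)\\
&\leq CM^{-13/12-2r}N^2.
\end{align*}
Applying this to each row of $B^\circ$, we obtain
$$\|B^\circ\Pi_My\|^2_{L^2_\nu\cH^{r-1}}\leq CM^{-13/12-2r}N^2\sum_n\frac{|n|^{2r+2}M^4}{(|n|+M)^6}\leq CM^{-1/12}N^2,$$
since the last sum is $O(M^{2r+1})$ for $|r|<3/2$. We use this for $M\geq M_0$, and Lemma \ref{spec}(iii) for the lower frequencies:
\begin{equation}\label{off}
\|B^\circ y\|_{L^2_\nu\cH^{r-1}}\leq CM_0^{-1/24}N+CM_0\|y\|_{L^2_\nu\cH^r}.
\end{equation}

\noindent\textit{Step 2. Energy estimate.} Multiply the equation for $c_n$ by $|n|^{2r}\overline{c_n}$, take real parts, integrate and sum. As $B_{nn}\geq cn^2$, Young's inequality gives
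$$\|y(t_*)\|_r^2+c\|y\|^2_{L^2_\nu\cH^{r+1}}\leq\|y_0\|_r^2+C\|g-B^\circ y\|^2_{L^2_\nu\cH^{r-1}}.$$
Insert \eqref{off}, and fix $M_0$ so large that the resulting term in $\|y\|_{L^2_\nu\cH^{r+1}}$ is absorbed. Gronwall's lemma gives \eqref{est}, hence uniqueness.

\smallskip\noindent\textit{Step 3. Existence and smoothing.} Steps 1 and 2 apply with the same constants to the Galerkin approximations in the basis $(\phi_n)$. A weak limit solves \eqref{abs}. It is continuous in $\cH^r$, because $|c_n(t)|^2\leq|c_n(0)|^2+2\int_0^T\nu|c_n||F_n|$ implies $\sum|n|^{2r}\sup_t|c_n|^2<\infty$. The contraction property follows from $B\geq0$.

Let $y=U(\cdot,t')u$ and $m=\int_{t'}^t\nu>0$. By \eqref{est}, there is $t''\in(t',t)$ with $\|y(t'')\|_{r+1}\leq Cm^{-1/2}\|u\|_r$. If $r'-r\leq1$, we interpolate this with $\|y(t'')\|_r\leq C\|u\|_r$ and apply \eqref{est} in $\cH^{r'}$ on $(t'',t)$, which proves \eqref{smooth}. The general case follows by dividing $(t',t)$ into three intervals on which $\nu$ has integral $m/3$.
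\end{proof}

The control problem will be posed in the Banach space
$$X=\{y\in C_t\cH^1\cap L^2_t\cH^2:\ y_t+y_{xxx}\in L^2(Q)\},$$
which does not depend on $\nu$. For $u\in\cH^2$, $Au$ and $Bu$ are the distributions $-u'''$ and $-u''$, by density. So for $y\in X$, \eqref{abs} with the plus sign is equivalent to the partial differential equation. By a \emph{lower order operator} we mean
$$Vw=pw_x+qw,\qquad p\in L^2_tH^1,\quad q\in L^2(Q).$$
It satisfies $\|V(t)u\|\leq\mu(t)\|u\|_1$ with $\mu=C(\|p\|_{H^1}+\|q\|)\in L^2(0,T)$. Its formal adjoint is of the same type.

\begin{lema}\label{kato}
The eigenfunction expansion of $y\in X$ converges in $X$. Lower order operators are compact from $X$ to $L^2(Q)$. Moreover,
\begin{equation}\label{sharp}
\|ay_{xx}\|_{L^2(Q)}\leq C\|a\|\,\|y\|_X\qquad\mbox{for all }a\in L^2(0,L),\ y\in X.
\end{equation}
\end{lema}

\begin{proof}
The first claim holds because spectral projections commute with $\partial_t-A$. By the Aubin--Lions lemma, $X$ embeds compactly in $L^2_tH^1$. So $V$ is compact when $p,q$ are smooth, and in general by approximation, since $\|V\|_{X\to L^2(Q)}\leq\|\mu\|_{L^2}$.

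For \eqref{sharp} we may assume that $y=\sum c_n(t)\phi_n$ is a finite sum. Extend $c_n$ by $c_n(0)e^{(ik_n^3+n^2)t}$ for $t<0$ and by $c_n(T)e^{(ik_n^3-n^2)(t-T)}$ for $t>T$. The Fourier transforms $\tilde c_n$ satisfy
$$\sum_n\int_{\mathbb R}\big(n^4+(\xi-k_n^3)^2\big)|\tilde c_n(\xi)|^2d\xi\leq C\|y\|_X^2.$$
Since $|\xi-k_n^3|\geq\frac34k_n^2|\xi^{1/3}-k_n|$, the sum $\sum_nn^4/(n^4+(\xi-k_n^3)^2)$ is bounded in $\xi$. By Lemma \ref{spec}(i) and the Cauchy--Schwarz inequality, for every $x$,
$$\int_0^T|y_{xx}(x,t)|^2dt\leq C\int_{\mathbb R}\Big(\sum_nn^2|\tilde c_n(\xi)|\Big)^2d\xi\leq C\|y\|^2_X.$$
This implies \eqref{sharp}.
\end{proof}

\begin{proposition}\label{low}
Let $d\in L^\infty(0,T)$, $d\geq d_0>0$, and let $V$ be a lower order operator. For $w_0\in L^2$ and $f\in L^1_tL^2$, the problem
$$w_t+w_{xxx}-d(t)w_{xx}+Vw=f,\qquad w(0)=w_0,$$
with the mixed boundary conditions has a unique solution in $Y$, and $\|w\|_Y\leq C(\|w_0\|+\|f\|_{L^1_tL^2})$. If $f\in L^2(Q)$, then $w\in C((0,T];H^1_0)$ and $\|w(T)\|_1\leq C(\|w_0\|+\|f\|_{L^2(Q)})$. If also $w_0\in H^1_0$, then $\|w\|_X\leq C(\|w_0\|_1+\|f\|_{L^2(Q)})$.

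The constants depend on $V$ only through a bound for $\|\mu\|_{L^2}$. If $d\leq-d_0$, the same holds with the roles of $t=0$ and $t=T$ exchanged.
\end{proposition}

\begin{proof}
On an interval $I$, $V$ has norm at most $\|\mu\|_{L^2(I)}$ from $L^2(I;\cH^1)$ to $L^1(I;L^2)$, and from $C(I;\cH^1)$ to $L^2(I;L^2)$. Divide $[0,T]$ into intervals where this norm is small. Proposition \ref{reg} and the contraction principle give the statement in $Y$ (with $r=0$) and the statement in $X$ (with $r=1$). The remaining one follows by restarting at times $t'$ with $w(t')\in H^1_0$, one of which satisfies $\|w(t')\|_1\leq C\|w\|_Y$. For $d\leq-d_0$, reverse time and use the minus sign in \eqref{abs}.
\end{proof}

\subsection{Nonlinear case}

If $y\in Y$, then $yy_x\in L^1_tL^2$. We call $y$ a solution of \eqref{NL} if it solves \eqref{abs} with the plus sign and $f=v1_\omega-yy_x$. The difference $z$ of two solutions with the same data satisfies $z(t)=-\int_0^tU(t,t')(bz)_x\,dt'$, where $b$ is their average. If $\nu\geq\nu_0>0$, Proposition \ref{low} gives $z=0$. Under \eqref{Hs}, and for bounded solutions, \eqref{smooth} gives $\|z(t)\|\leq C\int_0^t(t-t')^{-1/(2s)}\|z(t')\|dt'$, and again $z=0$. So solutions are unique in the classes used in Theorems \ref{T2} and \ref{T3}.

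\begin{proposition}\label{small}
Let $d\geq d_0$ and $V$ be as in Proposition \ref{low}, and let $\theta\in C^\infty([0,L])$. If $\|w_0\|$ is small enough, the problem
$$w_t+w_{xxx}-d(t)w_{xx}+Vw+w(e^\theta w)_x=0,\qquad w(0)=w_0,$$
with the mixed boundary conditions has a solution with $\|w\|_Y+\|w(T)\|_1\leq C\|w_0\|$. If in addition $w_0\in H^1_0$, with no restriction on $\|w_0\|_1$, then $w\in X$. The same holds backward in time when $d\leq-d_0$.
\end{proposition}

\begin{proof}
We have $\|w(e^\theta\tilde w)_x\|_{L^1_tL^2}\leq C\|w\|_Y\|\tilde w\|_Y$. So Proposition \ref{low} and the contraction principle give a solution with $\|w\|_Y\leq C\|w_0\|$. Once $w$ is known, the nonlinear term is a lower order operator applied to $w$, with $p=e^\theta w$ and $q=\theta'e^\theta w$. The other claims then follow from Proposition \ref{low}.
\end{proof}

\section{Carleman inequality and unique continuation}\label{S3}

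In this section $\nu\in L^\infty(0,T)$ may have any sign. We fix $b\in Y$ and consider the bounded operator
$$P:X\to L^2(Q),\qquad Py=y_t+y_{xxx}-\nu(t)y_{xx}+(by)_x.$$
Let $K=1+\|\nu\|_{L^\infty}$. Given $\kappa=\pm K$ and $a\in C_c^\infty(0,L)$ with $\int_0^La=L$, set
$$\theta(x)=\theta_\kappa(x)=\frac\kappa3\int_0^x(a-1).$$
Since $\theta(0)=\theta(L)=0$, multiplication by $e^\theta$ preserves the mixed conditions and is an isomorphism of $X$. A direct computation gives
\begin{equation}\label{gauge}
e^{-\theta}P(e^\theta w)=w_t+w_{xxx}-(\nu+\kappa)w_{xx}+V_\kappa w+\kappa aw_{xx},
\end{equation}
where $V_\kappa$ is the lower order operator with
$$p=3\theta''+3\theta'^2-2\nu\theta'+b,\qquad q=\theta'''+3\theta'\theta''+\theta'^3-\nu(\theta''+\theta'^2)+b_x+b\theta'.$$
Note that $\nu+K\geq1$ and $\nu-K\leq-1$.

We will use the following inequality, from which we have dropped some nonnegative boundary terms on the left.

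\begin{lema}[{\cite[Proposition 3.1]{CPR}}]\label{carl}
Let $0<l_1<l_2<L$. There are a positive function $\psi_0\in C^3([0,L])$ and $C,\lambda_0>0$ with the following property. Let $\lambda\geq\lambda_0$ and $\rho=\lambda\psi_0(x)/(t(T-t))$. If $u_t+u_{xxx}=f\in L^2(Q)$, $u(0,t)=u(L,t)=u_x(L,t)=0$ and $u(\cdot,0)\in L^2(0,L)$, then $\mathcal E=(\rho u_{xx}^2+\rho^3u_x^2+\rho^5u^2)e^{-2\rho}$ satisfies
$$\iint_Q\mathcal E\leq C\iint_Qf^2e^{-2\rho}+C\int_0^T\!\!\int_{l_1}^{l_2}\mathcal E.$$
\end{lema}

Let $X_c$ be the set of elements of $X$ vanishing near $t=0$ and $t=T$. We call $\varphi\in L^2(Q)$ an \emph{adjoint state} if $\iint_Q\varphi\,Py=0$ for all $y\in X_c$. By Lemma \ref{kato}, it suffices to check this for $y=\zeta(t)u(x)$ with $\zeta\in C_c^\infty(0,T)$ and $u\in\mathcal D(A)$.

\begin{proposition}\label{ucp}
If $\omega$ has positive measure, an adjoint state that vanishes on $\omega\times(0,T)$ is zero.
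\end{proposition}

\begin{proof}
In Steps 1 and 2 we assume that $\omega=(l_1,l_2)$ with $0<l_1<l_2<L$.

\smallskip\noindent\textit{Step 1. Regularity.} Take $a$ supported in $\omega$, $\kappa=K$, and $\psi=e^\theta\varphi$. Let $P_K=\partial_t+\partial_x^3-(\nu+K)\partial_x^2+V_K$. Since $a\psi=0$, \eqref{gauge} gives $\iint\psi P_Kw=0$ for $w\in X_c$. Hence, for $\eta\in C_c^\infty(0,T)$,
$$\iint_Q\eta\psi\,P_Kw=-\iint_Q\eta'\psi\,w\qquad\mbox{for all }w\in X.$$
Proposition \ref{low}, used backward, provides $\tilde\psi\in X$ with $P_K^*\tilde\psi=-\eta'\psi$ and $\tilde\psi(T)=0$, where $P_K^*$ is the formal adjoint. Integration by parts, which Lemma \ref{kato} justifies, shows that $\eta\psi-\tilde\psi$ is orthogonal to $P_Kw$ for every $w\in X$ with $w(0)=0$. These functions fill $L^2(Q)$ by Proposition \ref{low}. So $\eta\psi=\tilde\psi$ and $\eta\varphi\in X$. After replacing $(0,T)$ by an arbitrary compact subinterval, we may assume
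\begin{equation}\label{adj}
\varphi\in X,\qquad\varphi_t+\varphi_{xxx}=-\nu\varphi_{xx}-b\varphi_x.
\end{equation}

\noindent\textit{Step 2. Vanishing.} Let $u\in C_tH^1_0\cap L^2_tH^2$ solve the equation in \eqref{adj}, vanish on $\omega\times(0,T)$ and satisfy $u_x(L,t)=0$. Since $b\in C_tL^2$, $H^1\subset L^\infty$ and $|\rho_x|\leq C\rho$,
$$\iint_Q|\nu u_{xx}+bu_x|^2e^{-2\rho}\leq C\iint_Q\big(u_{xx}^2+(1+\rho^2)u_x^2\big)e^{-2\rho}.$$
Lemma \ref{carl} with $\lambda$ large gives $u=0$. We apply this first to $u=\varphi1_{(0,l_2)}$. It follows that $\varphi_x(L,t)=\varphi_x(0,t)=0$, so we may then take $u=\varphi$.

\smallskip\noindent\textit{Step 3. Measurable sets.} Let $x_0<x_1$ be two density points of $\omega$ in $(0,L)$. We claim that $\varphi1_{(x_0,x_1)}$ is an adjoint state. For $\zeta\in C_c^\infty(0,T)$ and $u\in\mathcal D(A)$,
$$\int_0^T\varphi\,P(\zeta u)\,dt=\Phi_3u'''+\Phi_2u''+\Phi_1u'+\Phi_0u,$$
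where $\Phi_3,\Phi_2,\Phi_1,\Phi_0$ are the time integrals of $\zeta\varphi$, $-\nu\zeta\varphi$, $\zeta b\varphi$ and $(\zeta'+\zeta b_x)\varphi$. They belong to $L^1(0,L)$ and vanish a.e. on $\omega$. Define the distributions $\Psi_2=\Phi_2-\Phi_3'$ and $\Psi_1=\Phi_1-\Psi_2'$. Taking $u\in C_c^\infty(0,L)$, we find $\Psi_1'=\Phi_0$. So $\Psi_1$, then $\Psi_2$, then $\Phi_3$ are absolutely continuous.

The derivative of such a function vanishes a.e. on its zero set. Therefore $\Phi_3$, then $\Psi_2$, then $\Psi_1$ vanish a.e. on $\omega$, and by continuity at $x_0$ and $x_1$. Consequently,
$$\int_{x_0}^{x_1}\!\!\int_0^T\varphi\,P(\zeta u)\,dt\,dx=\big[\Phi_3u''+\Psi_2u'+\Psi_1u\big]_{x_0}^{x_1}=0,$$
which proves the claim. Now $\varphi1_{(x_0,x_1)}$ and $\varphi-\varphi1_{(x_0,x_1)}$ are adjoint states, and each vanishes on a space interval. Both are zero by Steps 1 and 2.
\end{proof}

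\section{Exact controllability of the linearized system}\label{S4}

We first show that the source and both endpoints can be prescribed at once. As in \cite{NWX}, rough control sets are handled through an $L^\infty_xL^2_t$ bound, here \eqref{sharp}.

\begin{proposition}\label{onto}
Let $\nu\in L^\infty(0,T)$, $b\in Y$, and let $\omega$ have positive measure. The operator
$$\mathcal T(y,v)=\big(Py-v1_\omega,\,y(0),\,y(T)\big)$$
maps $X\times L^2(\omega\times(0,T))$ onto $L^2(Q)\times H^1_0\times H^1_0$.
\end{proposition}

\begin{proof}
\textit{Step 1. Forward and backward feedbacks.} Let $\omega^c=(0,L)\setminus\omega$. By approximating $L1_\omega/|\omega|$ in $L^2$, we find $a\in C_c^\infty(0,L)$ with $\int a=L$ and $\|a1_{\omega^c}\|$ as small as we wish. Given $(f,y_0,y_T)$ and $\kappa=\pm K$, consider
$$w_t+w_{xxx}-(\nu+\kappa)w_{xx}+\kappa a1_{\omega^c}w_{xx}=e^{-\theta_\kappa}f,$$
with $w(0)=e^{-\theta_\kappa}y_0$ if $\kappa=K$, and $w(T)=e^{-\theta_\kappa}y_T$ if $\kappa=-K$. Without the term containing $a1_{\omega^c}$, Proposition \ref{low} gives a bounded solution operator from $L^2(Q)\times H^1_0$ to $X$, and this operator does not depend on $a$. By \eqref{sharp} we can fix $a$ so that both problems are solved by a Neumann series. Their solutions $w^\pm\in X$ are bounded linear functions of $(f,y_0,y_T)$.

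Set $y^\pm=e^{\theta_\kappa}w^\pm$ and $v^\pm=\kappa ae^{\theta_\kappa}w^\pm_{xx}$. By \eqref{gauge},
$$Py^\pm-v^\pm1_\omega=f+g^\pm,\qquad g^\pm=e^{\theta_\kappa}V_\kappa w^\pm.$$

\noindent\textit{Step 2. The range is closed.} Let $\chi(t)=1-t/T$ and $(y,v)=\chi(y^+,v^+)+(1-\chi)(y^-,v^-)$. Then
$$\mathcal T(y,v)=(f,y_0,y_T)+\big(\chi g^++(1-\chi)g^-+\chi'(y^+-y^-),\,0,\,0\big).$$
By Lemma \ref{kato}, the last term is a compact linear function of $(f,y_0,y_T)$. So the range of $\mathcal T$ contains a closed subspace of finite codimension, and it is therefore closed.

\smallskip\noindent\textit{Step 3. The range is dense.} Let $(\varphi,u_0,u_T)$ be orthogonal to the range. Varying $v$, we see that $\varphi=0$ on $\omega\times(0,T)$. Varying $y\in X_c$, we see that $\varphi$ is an adjoint state. Hence $\varphi=0$ by Proposition \ref{ucp}. Finally, $y=\chi u$ and $y=(1-\chi)u$ with $u\in\mathcal D(A)$ give $u_0=u_T=0$.
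\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Define $\Lambda:L^2(Q)\to L^2(0,L)$ by $\Lambda f=\int_0^TU(T,t)f(t)\,dt$.

\smallskip\noindent\textit{Step 1. Proof of (a).} We use Proposition \ref{onto} with $b=0$. The data $(-f,0,0)$ give a control with $\Lambda(v1_\omega)=\Lambda f$. Moreover, $U(T,0)y_0=\Lambda\big(T^{-1}U(\cdot,0)y_0\big)$. Hence $R=\mathrm{Ran}\,\Lambda$ for every $\omega$ and $y_0$. The data $(0,0,y_T)$ show that $H^1_0\subset R$.

\smallskip\noindent\textit{Step 2. Duality and upper bound.} For $\varphi_0=\sum c_n\phi_n\in L^2$, let $\varphi$ solve
$$\varphi'=-A\varphi-\nu(T-t)B\varphi,\qquad\varphi(0)=\varphi_0.$$
The function $h(t)=\|\varphi(t)\|$ is nonincreasing, and $\|\Lambda^*\varphi_0\|^2_{L^2(Q)}=\int_0^Th^2$. By Douglas' lemma \cite{Dou}, two bounded operators between Hilbert spaces, with the same target, have the same range if and only if their adjoints have comparable norms on all vectors. So, for a bounded positive sequence $(g_n)$,
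\begin{equation}\label{doug}
R=\Big\{u:\sum|\langle u,\phi_n\rangle|^2/g_n<\infty\Big\}\quad\Longleftrightarrow\quad\int_0^Th^2\asymp\sum g_n|c_n|^2.
\end{equation}
Let $\Pi(t)$ be the projection on the modes with $n^2\sigma(t)\leq1$. Apply the contraction property to $\Pi(t)\varphi_0$, and \eqref{smooth} with $r=-5/4$, $r'=0$ to the rest. This gives
\begin{equation}\label{upper}
\int_0^Th^2\leq C\sum G(n^2)|c_n|^2,\qquad G(\xi)=\int_0^T\min\{1,(\xi\sigma(t))^{-5/4}\}\,dt.
\end{equation}
Splitting according to the dyadic size of $\xi\sigma(t)$, we get for every integer $l_0\geq0$
\begin{equation}\label{dyad}
G(\xi)\leq\tau(2^{-l_0}\xi)+\sum_{l\geq l_0}2^{-5l/4}\tau(2^{-l-1}\xi).
\end{equation}

\noindent\textit{Step 3. Two-sided bound under \eqref{M}.} Let $\lambda\geq1$, $t'=\tau(\xi/\lambda)$ and $t=t'/(C_0\lambda)$. By \eqref{M}, $\xi\sigma(t)\leq\xi\sigma(t')/\lambda\leq1$. Thus
\begin{equation}\label{doub}
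\tau(\xi/\lambda)\leq C_0\lambda\,\tau(\xi),
\end{equation}
and \eqref{dyad} gives $G\leq C\tau$.

For the lower bound, suppose first that $\sigma(t)>0$. Since $B:\cH^0\to\cH^{-2}$ is bounded, $\Pi(t)B$ has norm at most $C/\sigma(t)$ on $L^2$. Duhamel's formula for the unitary group generated by $-A$ gives
$$\|\Pi(t)\varphi_0\|\leq h(t)+\frac{C}{\sigma(t)}\int_0^th\,d\sigma.$$
As $h$ is nonincreasing, two integrations by parts and \eqref{M} yield
$$\int_0^th\,d\sigma=h(t)\sigma(t)+\int_0^t\sigma\,d(-h)\leq C_0\frac{\sigma(t)}{t}\int_0^th(t')\,dt'.$$
So $\|\Pi(t)\varphi_0\|\leq Ct^{-1}\int_0^th$. This also holds when $\sigma(t)=0$, because then $h=\|\varphi_0\|$ on $[0,t]$. By Hardy's inequality,
$$\sum\tau(n^2)|c_n|^2=\int_0^T\|\Pi(t)\varphi_0\|^2dt\leq C\int_0^Th^2.$$
Together with \eqref{upper}, this proves both sides of \eqref{doug} with $g_n=\tau(n^2)$.

\smallskip\noindent\textit{Step 4. Proof of (b).} It remains to change the basis. The function $W=1/\tau$ is nondecreasing, and $W(\xi')\leq C_0W(\xi)(1+\xi'/\xi)$ by \eqref{doub}. So its least concave majorant lies between $W$ and $2C_0W$. Like every positive concave function on $(0,\infty)$, this majorant has the form $\alpha+\beta\xi+\int\min\{\xi,\eta\}\,dm(\eta)$, with $\alpha,\beta\geq0$ and a positive measure $m$. By Lemma \ref{spec}(ii), uniformly in $\eta>0$,
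$$\sum\min\{n^2,\eta\}|\langle u,\phi_n\rangle|^2\asymp\inf_{z\in H^1_0}\big(\|z'\|^2+\eta\|u-z\|^2\big)\asymp\sum\min\{n^2,\eta\}|\hat u_n|^2.$$
Hence $\sum W(n^2)|\langle u,\phi_n\rangle|^2\asymp\sum W(n^2)|\hat u_n|^2$, which proves (b).

\smallskip\noindent\textit{Step 5. Proof of (c).} If $\sigma(t)\asymp t^{1/s}$, then \eqref{M} holds and $\tau(n^2)\asymp n^{-2s}$, so $R=H^s_D$.

Conversely, assume $R=H^s_D=\cH^s$ and take $\varphi_0=\phi_n$, $n\geq1$. By \eqref{doug}, $\int_0^Th^2\asymp n^{-2s}$. The equation for $\langle\varphi,\phi_n\rangle$ gives $h(t)\geq1-C_1n^2\sigma(t)$, so $\tau(2C_1n^2)\leq4\int_0^Th^2$. As $\tau$ is nonincreasing and bounded, $\tau(\xi)\leq C\xi^{-s}$ for all $\xi>0$. Now \eqref{upper} and \eqref{dyad} give
$$cn^{-2s}\leq\tau(2^{-l_0}n^2)+C2^{-l_0/4}n^{-2s}.$$
Fixing $l_0$ large, we find $\tau(\xi)\asymp\xi^{-s}$ for $\xi\geq1$. For large $\xi$ we have $\tau(\xi)<T$, hence $\sigma(\tau(\xi))=1/\xi$. Since $\sigma$ is nondecreasing, $\sigma(t)\asymp t^{1/s}$ for small $t$, and then on $[0,T]$.
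\end{proof}

\begin{Obs}\label{rem}\rm
The coupling of the endpoints is essential. Replace $y_x(0,t)=y_x(L,t)$ by $y_x(L,t)=0$ in \eqref{LIN}, and take $\nu>0$ constant, $y_0=0$ and $\omega\subset(0,l)$ with $l<L$. Extend $v$ by zero for $t>T$, and let $\tilde y(x,\lambda)$ be the Laplace transform of $y$ on $\mathrm{Re}\,\lambda=1$. On $(l,L)$ it is a multiple of $\sum e^{z(x-L)}/(3z^2-2\nu z)$, the sum being over the roots of $z^3-\nu z^2+\lambda=0$. For large $|\lambda|$, one root has real part below $-c|\lambda|^{1/3}$ and the other two have real part above $-C$. Hence
$$|\partial_x^m\tilde y(x,\lambda)|\leq C_m|\lambda|^{m/3}e^{-c|\lambda|^{1/3}(x-l)}|\tilde y(l,\lambda)|,$$
and every reachable state is smooth on $(l,L]$, as for the KdV equation \cite{R04}. So Theorem \ref{T1}(a) fails for these conditions. An observability inequality whose dual form would resemble Theorem \ref{T1}(a) is stated for them in \cite[Proposition 2.3]{Gal}. By the above, it cannot hold without a weight in time.
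\end{Obs}

\section{Local exact controllability}\label{S5}

We use the theorem of Graves \cite{Gra}: if a $C^1$ map between Banach spaces has a surjective derivative at a point, then its range contains a neighborhood of the image of that point.

\begin{proof}[Proof of Theorem \ref{T2}]
Let $Z$ be the Banach space of functions
$$z(t)=U(t,0)z_0+\int_0^tU(t,t')f(t')\,dt',\qquad z_0\in H^1_0,\quad f\in L^2(Q),$$
with norm $\|z_0\|_1+\|f\|_{L^2(Q)}$, and write $P_0z=f$. By Proposition \ref{reg}, $X\subset Z\subset C_tL^2$. By \eqref{smooth} and \eqref{Hs},
$$\|U(t,t')\|_{L^2\to\cH^r}\leq C(t-t')^{-r/(2s)},\qquad0\leq r\leq1.$$
This kernel is integrable for $r=1$ and square integrable for $1/2<r<s$. So $Z$ embeds continuously in $L^2_t\cH^1\cap L^\infty_t\cH^r$ for such $r$, hence in $Y\cap L^\infty(Q)$. In particular $(z_1,z_2)\mapsto(z_1z_2)_x$ is bounded from $Z\times Z$ to $L^2(Q)$.

Next, \eqref{Hs} implies $\sigma(t)\asymp t^{1/s}$. By Theorem \ref{T1}, the map $z\mapsto z(T)$ sends $Z$ onto $H^s_0$, and it is bounded by the closed graph theorem. Therefore
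$$\mathcal A(y,v)=\big(P_0y+yy_x-v1_\omega,\ y(0),\ y(T)\big)$$
is a $C^1$ map from $Z\times L^2(\omega\times(0,T))$ to $L^2(Q)\times H^1_0\times H^s_0$.

Let $\overline y\in Y\cap L^\infty(Q)$ be a solution with $\overline y(0)\in H^1_0$ and control $\overline v$. Since $\overline y\,\overline y_x\in L^2(Q)$, we have $\overline y\in Z$, and thus $\overline y(T)\in H^s_0$. The derivative of $\mathcal A$ at $(\overline y,\overline v)$ is
$$(z,v)\mapsto\big(Pz-v1_\omega,\,z(0),\,z(T)\big),\qquad Pz=P_0z+(\overline yz)_x.$$
Given $(f,z_0,z_T)$, choose $z^1\in Z$ with $z^1(T)=z_T$. Proposition \ref{onto} with $b=\overline y$ provides $z^2\in X$ and $v$ with $\mathcal T(z^2,v)=(f-Pz^1,\,z_0-z^1(0),\,0)$. Then $(z^1+z^2,v)$ is a preimage of $(f,z_0,z_T)$, so the derivative is onto.

By the theorem of Graves, the range of $\mathcal A$ contains $(0,y_0,y_T)$ for all $(y_0,y_T)$ close to $(\overline y(0),\overline y(T))$ in $H^1_0\times H^s_0$. The corresponding solutions belong to $Z\subset Y\cap L^\infty(Q)$, as required.
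\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
A solution $y\in Y$ of \eqref{NL} solves the problem of Proposition \ref{low} with $Vw=yw_x$ and $f=v1_\omega$. Hence $y\in C((0,T];H^1_0)$. This proves that $y_T\in H^1_0$ is necessary, and it also applies to $\overline y$.

Assume now $y_T\in H^1_0$. We take $b=\overline y$ and construct $y$ on three intervals.

On $(0,T/3)$ we keep the control $\overline v$. Proposition \ref{small}, with $\theta=0$ and $Vz=(\overline yz)_x$, gives a solution $y=\overline y+z$ starting from $y_0$ with $\|z(T/3)\|_1\leq C\delta$.

On $(2T/3,T)$ we take $a$ supported in $\omega$, $\kappa=-K$ and $\theta=\theta_\kappa$. Proposition \ref{small}, used backward, gives a solution of
$$w_t+w_{xxx}-(\nu-K)w_{xx}+V_\kappa w+w(e^\theta w)_x=0,\qquad w(T)=e^{-\theta}\big(y_T-\overline y(T)\big),$$
with $\|w(2T/3)\|_1\leq C\delta$. Since $w(T)\in H^1_0$, the function $w$ belongs to the space $X$ of this interval. By \eqref{gauge}, $z=e^\theta w$ satisfies $Pz+zz_x=-Kae^\theta w_{xx}$. So $y=\overline y+z$ solves the equation with the control $v=\overline v-Kae^\theta w_{xx}$, which is square integrable and supported in $\omega$, and $y(T)=y_T$.

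On $(T/3,2T/3)$, the trajectory $\overline y$ is bounded and \eqref{Hs} holds with $s=1$. The pair $(y(T/3),y(2T/3))$ just constructed is within $C\delta$ of $(\overline y(T/3),\overline y(2T/3))$ in $H^1_0\times H^1_0$. For $\delta$ small, Theorem \ref{T2} provides a controlled solution joining these two states. The three pieces form a solution $y\in Y$ of \eqref{NL} with $y(0)=y_0$ and $y(T)=y_T$.
\end{proof}

\begin{Obs}\rm
The nonlinear results are local. We do not know whether every state of $H^1_0$ is reachable when $\nu\geq\nu_0>0$, nor whether Theorem \ref{T2} has a counterpart for $s\leq1/2$.
\end{Obs}

\end{document}
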